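# How Easy Must the Easy Problem Be? A Sharp Volume Threshold for Online Nonconvex Optimization

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the global solution of an online nonconvex problem moves slowly enough, one easy loss function in the sequence makes it trackable. Mulvaney-Kemp, Park, Jin and Lavaei measure easiness by the relative volume $v$ of a target set on which the proximal Polyak-Łojasiewicz (PL) inequality holds, and they credit each random start with success probability $v$. We determine how far this can be improved. Let $n$ be the dimension and $\kappa$ the ratio of the smoothness constant to the PL constant. On the Euclidean ball, for large $\kappa$ and $n/\kappa^2$, there is a sharp threshold at the exponentially small volume $v=\exp(-(1\pm o(1))n/(2\kappa^2))$. Above it, a single uniform start succeeds with probability $1-e^{-\Omega(n/\kappa^2)}$. Below it, every algorithm needs $e^{\Omega(n/\kappa^2)}$ evaluations in the worst case, and explicitly given losses admit no polynomial-time algorithm unless NP = RP. For fixed $v$, the worst-case success probability of a uniform start is asymptotically $\Phi(\Phi^{-1}(v)+\sqrt n/\kappa)$, where $\Phi$ is the normal distribution function. The transition from $v$ to $1$ occurs at $\kappa\asymp\sqrt n$ on every isotropic convex body. Finally, deterministic algorithms need $2^n$ evaluations on the ball even when $v\ge1-2^{-n}$ and $\kappa$ is an absolute constant.**

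## I. Introduction

Many nonconvex problems in estimation, learning and power systems must be solved repeatedly as their data change. Local search can often follow a global solution from one instance to the next, but it first has to find that solution.

We consider the online nonconvex optimization problem
$$\underset{x\in\mathbb S}{\text{minimize}}\quad f_t(x),\qquad t=1,\dots,T, \tag{1}$$
over a compact convex set $\mathbb S\subset\mathbb R^n$. In round $t$, the decision maker commits to an action $x_t$ and may then evaluate $f_t$ and $\nabla f_t$. With $x_t^*$ denoting the global solution, the dynamic regret and the path length are
$$\mathbf{Reg}_T^d=\sum_{t=1}^T\big(f_t(x_t)-f_t(x_t^*)\big),\qquad V_T=\sum_{t=2}^T\|x_t^*-x_{t-1}^*\|. \tag{2}$$

Mulvaney-Kemp, Park, Jin and Lavaei [1] surround $x_t^*$ by a *target set* on which the proximal-PL inequality of [2] holds. If the solution moves slowly enough, projected gradient descent can follow these sets after entering one. With $q$ uniform samples per round, a target set is hit by round $\tau$ with probability at least
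$$1-\prod_{t\le\tau}(1-v_t)^q, \tag{3}$$
where $v_t$ is its relative volume. They point out that one convex loss, for which they take $v_t=1$, removes the hardness of all later rounds. However, (3) gives an efficient method only if some $v_t$ is at least inverse polynomial.

Bounds of the form (3) are classical for multistart methods [3] and remain in current use [4, Thm. E.13]. PL sublevel sets also serve as targets for restarted Langevin dynamics in [5], where the analysis concerns low temperatures. Other convergence results assume the PL inequality on a ball around the initial point [6], [7]. On the negative side, the standard exponential lower bounds hide a small well in the domain [8], [9]. To our knowledge, none of these works identifies the target volume at which global optimization becomes tractable.

The goal of this paper is to find that volume. Our first contribution is geometric. Every target set has a *collar* from which projected gradient descent still reaches the solution, and we find its exact worst-case width, also in the presence of constraints. Conversely, a slight thickening of any convex set is the target set of a loss that is constant beyond the collar. In high dimension the collar can hold almost all of the volume. This is concentration of measure [10], which has been used in a similar way to explain adversarial examples [11].

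Our second contribution is a set of matching bounds. For uniform starts on the unit ball, we replace $v_t$ in (3) by a quantity that can be exponentially larger (Theorem 4), and we prove a corresponding lower bound for all randomized algorithms (Theorem 5). When the condition number $\kappa$ and the ratio $n/\kappa^2$ are large, the two bounds place the threshold at $\ln(1/v)\approx n/(2\kappa^2)$. We then show that NP-hardness begins at the same threshold (Theorem 6) and that randomness is indispensable (Theorem 7). For fixed $v$ and any isotropic feasible set, the estimate used in (3) is asymptotically tight for uniform starts if and only if $\kappa\gg\sqrt n$ (Theorem 8 and the remark after it).

Section II studies a single loss function. Section III gives the online results, and Section IV concludes.

### A. Notations

The Euclidean norm is $\|\cdot\|$, the closed ball is $B(x,r)$, and $\mathbb B=B(0,1)$. We write $\Pi_{\mathcal C}$ for the projection onto a closed convex set $\mathcal C$, and $t_+=\max\{t,0\}$. Volume is normalized so that $\operatorname{vol}(\mathbb S)=1$. The standard normal distribution function is $\Phi$. A cap of angular radius $\theta\in[0,\pi]$ in the sphere $S^m\subset\mathbb R^{m+1}$ has normalized measure
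$$F_m(\theta)=\int_0^\theta\sin^{m-1}t\,dt\Big/\int_0^\pi\sin^{m-1}t\,dt .$$
We set $F_m(\theta)=1$ for $\theta>\pi$.

## II. Theoretical Results for a Single Loss Function

### A. Problem Structure and Target Sets

We use the following assumptions from [1], with $n\ge2$.

1) $\mathbb S$ is compact and convex, with nonempty interior.
2) The loss $f$ has a unique minimizer $x^*$ over $\mathbb S$.
3) On $\mathbb S$, the gradient $\nabla f$ is $L$-Lipschitz and $\|\nabla f\|\le M$.

Coercivity, also assumed in [1], can be arranged in our examples by adding $\operatorname{dist}(x,\mathbb S)^2$. In this section we normalize $f(x^*)=0$. Fix $0<\mu\le L\le\beta$, and put
$$\kappa=L/\mu,\qquad s=1/(2\beta),\qquad G(x)=\Pi_{\mathbb S}(x-s\nabla f(x)).$$
The proximal gradient of [1], [2] can be written as
$$\mathcal D(x,\beta)=\max_{y\in\beta(\mathbb S-x)}\big\{-2\langle\nabla f(x),y\rangle-\|y\|^2\big\}. \tag{4}$$
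It is continuous in $x$ and nondecreasing in $\beta$. Two further facts follow directly from (4).

- **(D1)** If $g\ge0$ and $\langle\nabla f(x),w-x\rangle\ge-g\|w-x\|$ for all $w\in\mathbb S$, then $\mathcal D(x,\beta)\le g^2$. In particular, $\mathcal D(x,\beta)\le\|\nabla f(x)+\zeta\|^2$ for every $\zeta$ in the normal cone of $\mathbb S$ at $x$.
- **(D2)** If $x-\nabla f(x)/\beta\in\mathbb S$, then $\mathcal D(x,\beta)=\|\nabla f(x)\|^2$.

**Definition 1.** (Target set) For $\Delta>0$, let $\mathcal T$ be the connected component of $\{x\in\mathbb S:f(x)<\Delta\}$ that contains $x^*$. We call $\mathcal T$ a *target set* if
$$\tfrac12\mathcal D(x,\beta)\ge\mu f(x)\qquad\forall x\in\mathcal T. \tag{5}$$
We associate with it the lengths $\rho=\sqrt{2\Delta/\mu}$ and $\delta=\rho/\kappa$.

The definition in [1] is phrased through regions of attraction and takes the largest admissible level. Appendix A shows that the two descriptions agree.

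**Lemma 1.** *Let $h_x(w)=\langle\nabla f(x),w-x\rangle+\frac L2\|w-x\|^2$. If $x\in\overline{\mathcal T}$, $w\in\mathbb S$ and $h_x(w)<0$, then $w\in\mathcal T$.*

*Proof:* By continuity, $h_{x'}(w)<0$ for some $x'\in\mathcal T$. The function $h_{x'}$ is convex and vanishes at $x'$. Hence $f\le f(x')+h_{x'}<\Delta$ on the segment $[x',w]$. □

The next lemma collects standard consequences of (5); see [1, Thms. 1 and 2] and [2].

**Lemma 2.** *Every $x\in\mathcal T$ satisfies*

*(a) $G(x)\in\mathcal T$ and $f(G(x))\le(1-\mu s)f(x)$;*

*(b) $f(G(x))\le\|x-x^*\|^2/s$;*

*(c) $f(x)\ge\frac\mu2\|x-x^*\|^2$, so that $\mathcal T\subset B(x^*,\rho)$.*

*Proof:* The point $G(x)$ minimizes $m(w)=\langle\nabla f(x),w-x\rangle+\|w-x\|^2/(2s)$ over $\mathbb S$. The minimum is $-\frac s2\mathcal D(x,1/s)\le-\mu sf(x)$. Since $h_x(w)<m(w)$ for $w\ne x$, Lemma 1 gives (a). For (b), smoothness gives
$$f(G(x))\le f(x)+m(x^*)\le\big(\tfrac L2+\tfrac1{2s}\big)\|x-x^*\|^2 .$$

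For (c), take $0<c<\sqrt{\mu/2}$ and let $y$ minimize $\sqrt{f(y)}+c\|y-x\|$ over $\overline{\mathcal T}$. Then $f(y)\le f(x)<\Delta$, so $y$ lies in $\mathcal T$, which is relatively open in $\mathbb S$. If $f(y)>0$, first-order optimality and (D1) give $\mathcal D(y,\beta)\le4c^2f(y)$, contradicting (5). Thus $y=x^*$ and $c\|x^*-x\|\le\sqrt{f(x)}$. Now let $c\uparrow\sqrt{\mu/2}$. □

### B. The Collar of a Target Set

The loss may have arbitrarily many spurious minima outside $\mathcal T$. The next theorem shows that none of them can capture a trajectory that starts at distance less than $\delta$ from $\mathcal T$.

**Theorem 1.** (Collar) *Let $0<\epsilon<1$, and let $y\in\mathbb S$ satisfy $\operatorname{dist}(y,\mathcal T)\le(1-\epsilon)\delta$. Then $G^k(y)\in\mathcal T$ for all*
$$k\ge\Big\lceil\frac{4\beta}L\ln\frac1\epsilon\Big\rceil+\Big\lceil\log_2\Big(2+\frac{4M}{\mu\rho}\Big)\Big\rceil+1. \tag{6}$$

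*Proof:* Write $a=sL\le\frac12$ and $d(y)=\operatorname{dist}(y,\mathcal T)$. We claim that
$$d(G(y))\le a\,d(y)+\big(d(y)-a\delta\big)_+\qquad\forall y\in\mathbb S. \tag{7}$$
For $d(y)=0$, this follows from Lemma 2(a) and continuity.

Otherwise, let $x$ be a point of $\overline{\mathcal T}$ nearest to $y$. Since $\mathcal T$ is relatively open, $x\notin\mathcal T$, and therefore $f(x)=\Delta$. By continuity,
$$\mathcal D(x,\beta)\ge2\mu\Delta=(L\delta)^2>0. \tag{8}$$
In particular, $h_x$ takes a negative value on $\mathbb S$. The convex set $\{w\in\mathbb S:h_x(w)\le0\}$ thus satisfies Slater's condition, and it lies in $\overline{\mathcal T}$ by Lemma 1. Its nearest point to $y$ is $x$.

The KKT conditions give $y-x=\lambda\nabla f(x)+\zeta'$, where $\lambda\ge0$ and $\zeta'$ is normal to $\mathbb S$ at $x$. If $\lambda=0$, then $\|y-x\|^2=\langle\zeta',y-x\rangle\le0$, which is false. So, with $\zeta=\zeta'/\lambda$,
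$$y-x=\lambda(\nabla f(x)+\zeta),\qquad\|\nabla f(x)+\zeta\|\ge L\delta,$$
where the inequality follows from (8) and (D1).

Let $w=\Pi_{\mathbb S}(y-s\nabla f(x))$. Then $\|G(y)-w\|\le a\,d(y)$, and it remains to bound $d(w)$.

*Case $s\le\lambda$.* We have $y-s\nabla f(x)=x+s\zeta+(\lambda-s)(\nabla f(x)+\zeta)$ and $\Pi_{\mathbb S}(x+s\zeta)=x$. Hence
$$\|w-x\|\le(\lambda-s)\|\nabla f(x)+\zeta\|\le d(y)-a\delta .$$

*Case $s>\lambda$.* The variational inequality for $w$, tested at $x$, reads
$$\|x-w\|^2+\lambda\langle\zeta,x-w\rangle+(s-\lambda)\langle\nabla f(x),w-x\rangle\le0 .$$
The middle term is nonnegative, and $s-\lambda<1/L$. So either $w=x$ or $h_x(w)<0$. In both cases $d(w)=0$. This proves (7).

While $d>a\delta$, inequality (7) multiplies $\delta-d$ by at least $1+a$ per step. Since $\ln(1+a)\ge L/(4\beta)$, the first term of (6) suffices to reach $d\le a\delta$. From then on, $d$ at least halves in each step. After the number of steps in the second term, the iterate $y'$ satisfies
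$$2Md(y')<a\delta\mu\rho/2=\mu s\Delta .$$

Let $x'\in\overline{\mathcal T}$ be nearest to $y'$. Lemma 2(a) and continuity give $f(G(x'))\le(1-\mu s)\Delta$ and $G(x')\in\mathcal T$. As $G$ is $2$-Lipschitz, $f<\Delta$ on the segment from $G(x')$ to $G(y')$. Hence $G(y')\in\mathcal T$, and all later iterates stay there. □

### C. Volume of the Region of Attraction

We use three classical facts; see [10] for background.

1) The first $n$ coordinates of a uniform point of $S^{n+1}$ are uniform in $\mathbb B$. In particular, $\{x\in\mathbb B:x_1\ge\cos\theta\}$ has relative volume $F_{n+1}(\theta)$.
2) (Lévy's inequality) If a Borel set $A\subset S^m$ has measure at least $F_m(\theta)>0$, then the points within geodesic distance $\eta$ of $A$ have measure at least $F_m(\theta+\eta)$.
3) As $n\to\infty$, $F_{n\pm1}(\pi/2+t/\sqrt n)\to\Phi(t)$, locally uniformly in $t$.

For $v\in(0,1]$, define
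$$\theta=F_{n+1}^{-1}(v)\in(0,\pi],\qquad p_-(v)=F_{n+1}\Big(\theta+\frac{v^{1/n}}\kappa\Big). \tag{9}$$

**Theorem 2.** *Let $\mathbb S=\mathbb B$ and $\operatorname{vol}(\mathcal T)\ge v$. With probability at least $p_-(v)$, projected gradient descent from a uniform point enters $\mathcal T$ within $O\big(\frac\beta L\log(2+\frac{L+M}{\mu v^{1/n}})\big)$ steps.*

*Proof:* Lemma 2(c) gives $\rho\ge v^{1/n}$, so $\eta:=v^{1/n}/\kappa\le\min\{\delta,1\}$. Lift $\mathcal T$ to $S^{n+1}$ and apply Lévy's inequality. With probability at least $p_-(v)$, a uniform point of $\mathbb B$ has distance at most
$$2\sin(\eta/2)\le(1-\eta^2/25)\delta$$
from $\mathcal T$. Apply Theorem 1 with $\epsilon=\eta^2/25$. □

### D. Loss Functions with the Thinnest Collar

To match Theorem 2, we need a target set that is nearly a cap, a value of $\rho$ that barely exceeds the radius of the cap, and a loss that is flat beyond the collar. The following construction provides all three.

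**Theorem 3.** (Convex sets as target sets) *Let $\kappa\ge400$, $\rho>0$, $b=3\rho/\sqrt\kappa$ and $\delta=\rho/\kappa$. Let $\mathcal C\subset\mathbb S$ be closed and convex, with $z\in\mathcal C\subset B(z,\rho-2b)$. There is a function $f$ with $L$-Lipschitz gradient on $\mathbb R^n$ such that*

*(a) $z$ is its unique minimizer, and $f(z)=0$;*

*(b) $\{x\in\mathbb S:\operatorname{dist}(x,\mathcal C)<b\}$ is a target set with $\Delta=\mu\rho^2/2$;*

*(c) $f$ equals its maximum $H=\frac{\mu\rho^2}2(1+\frac1\kappa)$ wherever $\operatorname{dist}(x,\mathcal C)\ge b+\delta$.*

*Proof:* See Appendix B.

In particular, the width $\delta$ in Theorem 1 cannot be increased. With $\theta$ as in (9), define
$$\theta^+=\theta+\Big(1+\frac{26}{\sqrt\kappa}\Big)\frac{\sin\theta}\kappa,\qquad p_+(v)=F_{n-1}(\theta^+). \tag{10}$$

**Lemma 3.** (Hidden cap) *Let $\mathbb S=\mathbb B$, $\kappa\ge400$ and $v\in(0,1)$. Put $\rho=\sin(\min\{\theta,\pi/2\})/(1-6/\sqrt\kappa)$. For every unit vector $u$, Theorem 3 applies to*
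$$\mathcal C_u=\{x\in\mathbb B:\langle u,x\rangle\ge\cos(\theta-b)\}$$
*and gives a loss $f_u$ with a target set of volume at least $v$. If $\theta^+\le\pi/2$, then $(f_u,\nabla f_u)=(H,0)$ outside the cone*
$$\mathcal K_u=\{x:\langle u,x\rangle>\|x\|\cos\theta^+\}.$$

*Proof:* See Appendix C.

The gradient of $f_u$ vanishes at its minimizer, so one may take $M=2L$.

## III. Online Optimization with a Single Easy Problem

We consider three scenarios on $\mathbb S=\mathbb B$, and then other feasible sets.

1) Scenario 1: The decision maker evaluates the losses and may randomize.
2) Scenario 2: The decision maker is given a program for the loss.
3) Scenario 3: The decision maker evaluates the losses and is deterministic.

### A. Scenario 1 - Random exploration

We adopt the steadiness condition of [1].

**Assumption 1.** (Steadiness) The sequence $f_1,\dots,f_T$ is fixed in advance. For known constants $0\le\bar r<r\le2$, each $f_t$ has a target set $\mathcal T_t\supset B(x_t^*,r)\cap\mathbb B$, and $\|x_{t+1}^*-x_t^*\|\le\bar r$.

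Algorithm 1 follows the sampling-and-memory scheme of [1]. We select the action by exponential weights [12], because the currently lowest candidate may sit at a spurious minimum that disappears in the next round. Round $t$ uses $O(qtK)$ evaluations.

**Algorithm 1** Projected Gradient Descent with Restarts and Weights

**Require:** Candidates $(j,i)$ for $j\le T$ and $i\le q$, placed at the origin with weights $2^{-j}/q$.

**For** $t=1,\dots,T$:

1. Play a candidate drawn with probability proportional to its weight.
2. Multiply the weight of each candidate $y$ by $\exp(-f_t(y)/(2M))$.
3. Move candidates $(t,1),\dots,(t,q)$ to independent uniform points of $\mathbb B$.
4. Apply $K$ projected gradient steps on $f_t$ to every candidate with $j\le t$.

**Theorem 4.** *Suppose Assumption 1 holds, and let $v_t=\operatorname{vol}(\mathcal T_t)$. There is a choice $K=O\big(\frac\beta\mu\log(2+\frac{\beta+M}{\mu(r-\bar r)})\big)$ with the following property. For each $\tau\le T$, with probability at least*
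$$1-\prod_{t\le\tau}\big(1-p_-(v_t)\big)^q \tag{11}$$
*over the samples, Algorithm 1 satisfies*
$$\mathbb E\big[\mathbf{Reg}_T^d\mid\text{samples}\big]\le4M(3\tau+\ln q+V_T). \tag{12}$$

*Proof:* The set $\mathcal T_t$ contains $x_t^*+\frac r2(\mathbb B-x_t^*)$, so $v_t^{1/n}\ge r/2$. Let $K_1$ be the resulting uniform bound on the entry time in Theorem 2. Write $G_t$ for the step on $f_t$. For $y\in\mathcal T_t$ and $k\ge1$, Lemma 2 gives
$$\|G_t^k(y)-x_t^*\|^2\le\frac2{\mu s}(1-\mu s)^{k-1}\|y-x_t^*\|^2 .$$
Choose $K_2$ so that $K_2$ steps contract the distance by the factor $(r-\bar r)/4\le\frac12$, and set $K=K_1+K_2$.

By Theorem 2 and independence, with probability at least (11) some candidate sampled in a round $j\le\tau$ enters $\mathcal T_j$ within $K_1$ steps. It ends that round within $r-\bar r$ of $x_j^*$, and hence in $\mathcal T_{j+1}$. By induction, its position $y_t$ at the start of round $t$ lies in $\mathcal T_t$ for every $t>j$.

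The errors $e_t=\|y_t-x_t^*\|$ for $t>j$, with $e_j:=2$, satisfy $e_t\le e_{t-1}/2+\|x_t^*-x_{t-1}^*\|$. Thus $\sum_{t>j}e_t\le2+2V_T$, and this candidate has total regret at most $2M(\tau+1+V_T)$.

For losses in $[0,1]$ and initial weights of sum at most one, the expected loss of exponential weights is at most $\frac e{e-1}(\Lambda+\ln(1/w))$, where $\Lambda$ and $w$ are the total loss and initial weight of any candidate [12]. Apply this to the losses $(f_t-f_t(x_t^*))/(2M)$, which produce the same probabilities as Step 2. With $w\ge2^{-\tau}/q$, we obtain (12). □

We now turn to lower bounds. Actions are counted among the evaluated points.

**Theorem 5.** *Let $\kappa\ge400$ and $v\in(0,1)$, and suppose $\theta^+\le\pi/2$. Consider any randomized algorithm that evaluates values and gradients at no more than $N$ points in total. There is a constant sequence $f_1=\dots=f_T=f$, satisfying Assumption 1 with $V_T=0$ and target volume at least $v$, such that*
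$$\mathbb P\Big[\mathbf{Reg}_T^d=T\big(\max_{\mathbb B}f-\min_{\mathbb B}f\big)\ge\tfrac12\mu T\sin^2\theta\Big]\ge1-Np_+(v).$$

*Proof:* Fix the random seed and answer every evaluation by $(H,0)$, with $H$ as in Lemma 3. This produces at most $N$ points, which do not depend on $u$. For uniform $u\in S^{n-1}$, each point lies in $\mathcal K_u$ with probability at most $F_{n-1}(\theta^+)$. If none does, the run on $f_u$ coincides with the simulated run, and every action costs $H\ge\frac\mu2\sin^2\theta$. Average over the seed and then fix $u$. Assumption 1 holds with $r=b/2$ and $\bar r=0$. □

For fixed $\theta\le\pi/2$, we have $v^{1/n}\to\sin\theta$ as $n\to\infty$. The angular gains in (9) and (10) then differ only by the factor $1+26/\sqrt\kappa$. This yields the threshold.

**Corollary 1.** (Sharp threshold) *For every $\epsilon\in(0,1)$, there are $c,\kappa_0>0$ such that the following holds whenever $\kappa\ge\kappa_0$ and $n\ge\kappa_0\kappa^2$.*

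*(a) Under Assumption 1, suppose that one round $\tau$, unknown to the algorithm, has*
$$v_\tau\ge\exp\Big(-(1-\epsilon)\frac n{2\kappa^2}\Big).$$
*Then Algorithm 1 with $q=1$ satisfies (12) with probability at least $1-e^{-cn/\kappa^2}$.*

*(b) For every algorithm using $N$ evaluations, there is a constant sequence with*
$$v_t\ge\exp\Big(-(1+\epsilon)\frac n{2\kappa^2}\Big)\qquad\text{for all }t$$
*on which $\mathbf{Reg}_T^d\ge\mu T/4$ with probability at least $1-Ne^{-cn/\kappa^2}$.*

*Proof:* For $0\le\varphi\le\pi/2$, Appendix D gives
$$F_m(\pi/2-\varphi)\le\cos^m\varphi\le e^{-m\varphi^2/2}, \tag{13}$$
$$F_{n+1}(\pi/2-\varphi)\ge(2\pi)^{-1/2}\cos^n(\varphi+n^{-1/2})\quad\text{if }\varphi+n^{-1/2}\le\pi/2. \tag{14}$$

(a) For $v=v_\tau$, inequality (13) gives $\pi/2-\theta\le(1-\epsilon/2)/\kappa$. Also $v^{1/n}\ge1-\epsilon/4$ once $\kappa_0$ is large. Therefore
$$1-p_-(v)\le F_{n+1}\big(\pi/2-\epsilon/(4\kappa)\big)\le e^{-\epsilon^2n/(32\kappa^2)}.$$

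(b) Take $\theta=\pi/2-(1+\epsilon/4)/\kappa$ and $v=F_{n+1}(\theta)$. By (14),
$$\ln\frac1v\le\Big[\frac2{\kappa_0}+\big(1+O(\kappa_0^{-2})\big)\big(1+\epsilon/4+\kappa_0^{-1/2}\big)^2\Big]\frac n{2\kappa^2}.$$
For large $\kappa_0$, the bracket is at most $1+\epsilon$, and we have $\sin^2\theta>\frac12$ and $\theta^+\le\pi/2-\epsilon/(8\kappa)$. Apply Theorem 5 and bound $p_+(v)$ by (13). □

Let $p_{\mathbb S}(v,\kappa)$ denote the infimum, over losses with target volume at least $v$, of the probability that projected gradient descent from a uniform point converges to $x^*$. The bound (3) rests on the estimate $p_{\mathbb S}\ge v$.

**Corollary 2.** (Limit law) *Fix $v\in(0,1)$, and let $n\to\infty$ with $\sqrt n/\kappa\to\alpha\in[0,\infty]$. Then*
$$p_{\mathbb B}(v,\kappa)\to\Phi\big(\Phi^{-1}(v)+\alpha\big).$$
*If this limit is below $\frac12$, no other distribution of the starting point, chosen without knowledge of the loss, has a larger limiting worst-case success probability.*

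*Proof:* We have $\theta=\pi/2+(\Phi^{-1}(v)+o(1))/\sqrt n$, so $p_-(v)$ has the stated limit. This also settles the case $\alpha=\infty$.

For finite $\alpha$, a starting point for $f_u$ is a non-optimal fixed point unless $\langle u,x\rangle>\cos(\theta-b)-b-\delta$. Since $b^3=O(\kappa^{-3/2})=o(n^{-1/2})$, the right-hand side is
$$\pi/2-\theta-\delta+o(n^{-1/2})=-\big(\Phi^{-1}(v)+\alpha+o(1)\big)/\sqrt n .$$
This gives the matching upper bound. If the limit is below $\frac12$, then eventually $\theta^+\le\pi/2$, and $p_+(v)$ has the same limit. For uniform $u$, any independent starting point lies in $\mathcal K_u$ with probability at most $p_+(v)$. □

### B. Scenario 2 - Explicitly given losses

An oracle bound leaves open whether reading a description of the loss could help. We rule this out by the method of Dobzinski and Vondrák [13], who used list decoding to turn oracle lower bounds for submodular optimization into computational ones.

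An *explicit loss* consists of $n$ in unary and a program that computes $f(x)$ and $\nabla f(x)$ to $k$ bits at rational points $x\in\mathbb B$. Its running time is bounded by a fixed polynomial in $n$, $k$ and the lengths of $x$ and the program.

**Theorem 6.** *Fix a rational $\epsilon\in(0,1)$ and an integer $\kappa\ge\kappa_0(\epsilon)$, and let $\mu=1$ and $L=\beta=\kappa$. Suppose that a randomized polynomial-time algorithm finds, with probability at least $\frac12$, a $\frac14$-optimal point of every explicit loss with target volume at least $\exp(-(1+\epsilon)n/(2\kappa^2))$. Then NP = RP.*

*Proof:* We use two published results.

- By [14], NP = RP if a randomized polynomial-time algorithm finds the satisfying assignment of every uniquely satisfiable Boolean formula.
- By [15], given $E\subset\mathbb F_Q^2$ and $j>\sqrt{m|E|}$, one can list in time polynomial in $Q$ all polynomials of degree at most $m$ whose graphs contain at least $j$ points of $E$.

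Take $\theta$ from the proof of Corollary 1(b), and set $\gamma=\epsilon/(16\kappa)\le\cos\theta^+$. Given a formula in $m$ variables, choose a prime $Q>128m/\gamma^6$ with $Q=O(m)$. Let $n=Q^2\ge\kappa_0\kappa^2$, and index the coordinates by $\mathbb F_Q^2$. For $\sigma\in\{0,1\}^m$, let $u_\sigma$ be $Q^{-1/2}$ times the indicator of the graph of $\sum_i\sigma_iX^{i-1}$. This is a unit vector.

Given $x\ne0$, we can efficiently list all $\sigma$ with $\langle u_\sigma,x\rangle>\gamma\|x\|$. To do so, let $E$ be the set of coordinates at which $x$ is at least $\gamma\|x\|/(2\sqrt Q)$. Then $|E|\le4Q/\gamma^2$. If the graph of such a $\sigma$ meets $E$ in $j$ points, the Cauchy–Schwarz inequality gives
$$\gamma\|x\|<\sqrt{j/Q}\,\|x\|+\gamma\|x\|/2 .$$
Hence $j>\gamma^2Q/4>\sqrt{m|E|}$, and [15] applies.

Our program computes this list, which is empty for $x=0$. If a listed $\sigma$ satisfies the formula, it returns the value and gradient of $f_{u_\sigma}$. Otherwise it returns $(H,0)$. This takes polynomial time, since projection onto a cap is a planar problem with a closed-form solution and the formulas in Appendix B are elementary.

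If the formula has exactly one satisfying assignment $\sigma$, Lemma 3 shows that the program computes $f_{u_\sigma}$ on all of $\mathbb B$. Since $H>\frac14$, every $\frac14$-optimal point lies in $\mathcal K_{u_\sigma}$. Decoding that point and testing the listed assignments recovers $\sigma$. □

Above the threshold, one run of projected gradient descent solves the same problem with high probability. Polynomially many bits of precision suffice for that run, because $G$ is $2$-Lipschitz.

### C. Scenario 3 - Deterministic exploration

A convex loss can be minimized from any starting point. The next result shows that a target set of almost full volume is no substitute for convexity when the algorithm is deterministic. Similar separations are known for volume computation [16] and for nonsmooth stationarity [17].

**Theorem 7.** *There is an absolute constant $\kappa_1$ with the following property. For every deterministic algorithm using fewer than $2^n$ evaluations, there is a constant sequence of losses on $\mathbb B$, with $\kappa=\kappa_1$ and target volume at least $1-2^{-n}$, on which every action is a global maximizer.*

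*Proof:* Answer every evaluation by $(8,0)$, and let $w_1,\dots,w_N$ be the resulting points. Since $N<2^n$, a volume comparison gives $z\in\mathbb B$ with $\|w_i-z\|>\frac12$ for all $i$.

Put $\xi(x)=(x-z)/\|x-z\|$ and $\gamma=\arcsin\frac1{64}$, and define the convex set
$$W=\{y:\langle y,\xi(w_i)\rangle\le\cos\gamma\ \text{ for all }i\}.$$
Fix a smooth nondecreasing function $\omega$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac12,\infty)$. Let $\psi(z)=0$ and
$$\psi(x)=\omega(\|x-z\|)\;\omega\Big(\frac{\operatorname{dist}(\xi(x),W)^2}{(1-\cos\gamma)^2}\Big),\qquad f(x)=(1-\psi(x))\|x-z\|^2+8\psi(x).$$
The gradient of $\operatorname{dist}(\cdot,W)^2$ is $2$-Lipschitz and vanishes at $0\in W$. The first two derivatives of $\xi$ are bounded by absolute constants where $\|x-z\|\ge\frac14$. So $\nabla f$ is $L$-Lipschitz on $\mathbb B$ for an absolute constant $L\ge1$. The unique minimizer is $z$. Near each $w_i$, the function $f$ equals its maximum $8$ over $\mathbb B$, so the answers were correct.

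The function $\psi$ is nondecreasing along rays from $z$. Hence, on $\mathbb B$,
$$\langle\nabla f(x),x-z\rangle\ge2(1-\psi(x))\|x-z\|^2 .$$
Thus $\mathcal T=\{x\in\mathbb B:f(x)<5\}$ is star-shaped. On $\mathcal T$ we have $\psi<\frac58$ and $f\le80\|x-z\|^2$. Taking $y=\frac34(z-x)$ in (4) gives $\mathcal D(x,\beta)\ge\frac9{16}\|x-z\|^2$. Therefore (5) holds with $\mu=1/300$.

Finally, $f(x)\le4$ whenever $x\in\mathbb B$ and $\xi(x)\in W$. So $\mathbb B\setminus\mathcal T$ is covered by $N$ sectors with apex $z$, radius $2$ and half-angle $\gamma$. By (13), its volume is at most
$$N2^nF_{n-1}(\gamma)\le4^n64^{1-n}\le2^{-n}.\qquad\square$$

### D. Other feasible sets

A convex body is *isotropic* if its uniform random point $X$ has mean zero and identity covariance. After translation and scaling, which do not affect $p_{\mathbb S}$, this includes cubes and regular simplices. Below, $C$ denotes absolute constants.

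**Theorem 8.** *For every isotropic convex body $\mathbb S$, every $v\in(0,1)$ and every $\kappa\ge1$,*
$$1-\frac{C\kappa^2}{v^3n}\le p_{\mathbb S}(v,\kappa)\le v+C\Big(\frac{\sqrt n}{(1-v)\kappa}\Big)^{1/2}.$$

*Proof:* We use two results.

- By Carbery and Wright [18], $\mathbb P[|Q(X)|\le t]\le C(t/\|Q(X)\|_{L^2})^{1/2}$ for every nonzero polynomial $Q$ of degree at most two.
- By the recent proof of the Kannan–Lovász–Simonovits conjecture [19, Thm. 1.1], $\operatorname{Var}g(X)\le C\,\mathbb E\|\nabla g(X)\|^2$ for Lipschitz $g$. The earlier bound [20] has an extra factor $\log n$.

For the lower bound, take $Q(x)=\|x-x^*\|^2$, whose mean is at least $n$. Lemma 2(c) gives $v\le C\rho/\sqrt n$, that is, $\delta\ge v\sqrt n/(C\kappa)$. For $g=\operatorname{dist}(\cdot,\mathcal T)$ and an independent copy $X'$ of $X$,
$$C\ge\operatorname{Var}g(X)=\tfrac12\mathbb E\big(g(X)-g(X')\big)^2\ge v\delta^2\,\mathbb P[g(X)\ge\delta].$$
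Theorem 1 now gives the lower bound.

For the upper bound, note that $\mathbb S$ contains $0$ and a point $z_0$ of norm $\sqrt n$. The difference $\|X\|^2-\|X-z_0\|^2$ has standard deviation $2\sqrt n$. So $\|X-z\|^2$ has standard deviation at least $\sqrt n$ for some $z\in\{0,z_0\}$. Choose $\rho$ with $\mathbb P[\|X-z\|<\rho]=v$. Markov's inequality gives $\rho^2\le2n/(1-v)$.

Let $f(x)=\phi(\|x-z\|)$, where $\phi(0)=0$, $\phi'(t)=\mu t$ for $t\le\rho$, and $\phi'(t)=(\mu\rho-L(t-\rho))_+$ for $t\ge\rho$. Its gradient is $L$-Lipschitz. By (D2), $\{x\in\mathbb S:\|x-z\|<\rho\}$ is a target set. A start outside this set moves only if $0\le\|X-z\|^2-\rho^2\le3\rho^2/\kappa$. Apply the Carbery–Wright inequality to $\|x-z\|^2-\rho^2$. □

*Remark.* Applying the variance inequality to $\min\{g,\delta\}$ instead gives $v\delta^2(1-p)\le C(p-v)$ for $p=\mathbb P[g(X)<\delta]$. Hence, for fixed $v$, we have $p_{\mathbb S}(v,\kappa)\to v$ if and only if $\kappa/\sqrt n\to\infty$.

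## IV. Conclusion

We showed that every target set has a collar of width $\rho/\kappa$, and that this width cannot be increased. On the ball, for large $\kappa$ and $n/\kappa^2$, one loss with target volume slightly above $e^{-n/(2\kappa^2)}$ on the exponential scale suffices to start tracking a steady solution. Slightly below that volume, the problem is hard both in evaluations and in computation. Without randomness, even volume $1-2^{-n}$ does not suffice.

Our threshold is sharp as $\kappa\to\infty$. Its exact value for a fixed $\kappa$, and its constant for other feasible sets, remain open.

## Appendix

### A. Agreement with the target sets of [1]

Let $\mathcal T_\Delta$ be the component in Definition 1. Let $U_\Delta$ be the set of feasible points with $f<\Delta$ from which both projected gradient descent and projected gradient flow converge to $x^*$. In [1], the target set is $U_\Delta$ at the largest level for which the proximal-PL inequality holds along all these trajectories. Since $f$ is nonincreasing along the flow, $U_\Delta\subset\mathcal T_\Delta$.

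Suppose (5) holds on $\mathcal T_\Delta$. Then both dynamics preserve this set and converge linearly. For the iteration this is Lemma 2, and along the flow $\frac d{dt}f\le-\mathcal D\le-2\mu f$. So $U_\Delta=\mathcal T_\Delta$, and the level is admissible in [1]. Our examples therefore have at least the stated target volume in that sense too.

Conversely, suppose the level is admissible in [1] and $U_\Delta$ contains a relative neighborhood of $x^*$, as steadiness requires. Continuous dependence on the initial point makes $U_\Delta$ relatively open. The uniform linear rates pass to limits of initial points, so $U_\Delta$ is also closed in $\mathcal T_\Delta$. By connectedness, $U_\Delta=\mathcal T_\Delta$.

### B. Proof of Theorem 3

Write
$$d=\operatorname{dist}(x,\mathcal C),\quad y=x-z,\quad\ell=\rho-b+d,\quad\lambda=\frac\pi{2b},\quad\chi=\sin^2(\lambda d).$$
Primes denote derivatives in $d$. Define
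$$f(x)=\begin{cases}\frac\mu2\big[(1-\chi)\|y\|^2+\chi\ell^2\big],&d\le b,\\[3pt]H-\frac L2(b+\delta-d)_+^2,&d\ge b.\end{cases}$$
Both expressions equal $\mu\rho^2/2$ at $d=b$. For $d\le b$, we have $\|y\|\le\ell-b$ and $\ell\le\rho$. This gives (a), (c) and
$$\{f<\mu\rho^2/2\}=\{d<b\},$$
which is a convex set. It remains to check smoothness and (5).

*Gradient.* For $d>0$, let $\nu=\nabla d=(x-\Pi_{\mathcal C}x)/d$. On $0<d<b$,
$$\nabla f/\mu=(1-\chi)y+A\nu,\qquad A=\chi\ell+\tfrac12\chi'(\ell^2-\|y\|^2)\ge0. \tag{15}$$
On $d>b$, the gradient is $L(b+\delta-d)_+\nu$. Both expressions tend to $\mu\rho\nu$ at $d=b$. On $\mathcal C$, the gradient is $\mu y$, because $f-\frac\mu2\|y\|^2=O(d^2)$. Since $A=O(d)$, the gradient is continuous everywhere.

*Smoothness.* The function $d$ is convex and $x\mapsto x-\Pi_{\mathcal C}x$ is nonexpansive. So, almost everywhere outside $\mathcal C$, the matrix $\nabla\nu$ is symmetric and positive semidefinite, with norm at most $1/d$. On $0<d<b$,
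$$\nabla^2f/\mu=(1-\chi)I-\chi'(y\nu^\top+\nu y^\top)+\Big(\chi+2\chi'\ell+\tfrac12\chi''(\ell^2-\|y\|^2)\Big)\nu\nu^\top+A\nabla\nu .$$
We have $\chi\le\lambda d$, $0\le\chi'\le\min\{\lambda,2\lambda^2d\}$ and $|\chi''|\le2\lambda^2$. In particular, $A/d\le\lambda\rho+\lambda^2\rho^2$. Since $\lambda\rho=\pi\sqrt\kappa/6$,
$$\|\nabla^2f\|/\mu\le1+5\lambda\rho+2\lambda^2\rho^2\le1+2.62\sqrt\kappa+0.55\kappa\le\kappa. \tag{16}$$

On $b<d<b+\delta$, the Hessian is $-L\nu\nu^\top$ plus a positive semidefinite matrix of norm at most $\mu\rho/b\le L$. Its norm is therefore at most $L$. Beyond this layer it vanishes. Hence $\nabla f$ is locally $L$-Lipschitz outside $\mathcal C$, and it is $\mu$-Lipschitz on $\mathcal C$. Every segment meets $\mathcal C$ in an interval, so $\nabla f$ is globally $L$-Lipschitz.

*PL inequality.* On $\mathcal C$, we have $\|\nabla f\|^2=2\mu f$. On $0<d<b$, convexity of $\mathcal C$ gives $\langle y,\nu\rangle\ge0$. Moreover, $\ell^2-\|y\|^2\ge b\ell$ and $(b\chi'/2)^2=\frac{\pi^2}4\chi(1-\chi)$. By (15),
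$$\begin{aligned}\|\nabla f\|^2/\mu^2&\ge(1-\chi)^2\|y\|^2+\chi^2\ell^2+\tfrac{\pi^2}4\chi(1-\chi)\ell^2\\&\ge(1-\chi)^2\|y\|^2+\chi^2\ell^2+\chi(1-\chi)\big(\|y\|^2+\ell^2\big)=2f/\mu .\end{aligned}$$

*Feasibility.* For $x\in\mathbb S$ with $d<b$,
$$x-\frac{\nabla f(x)}\beta=x+\frac{\mu(1-\chi)}\beta(z-x)+\frac{\mu A}{\beta d}(\Pi_{\mathcal C}x-x),$$
where the last term is omitted if $d=0$. The two coefficients are nonnegative, and their sum is at most $(1+\lambda\rho+\lambda^2\rho^2)/\kappa\le1$. The point is thus a convex combination of $x$, $z$ and $\Pi_{\mathcal C}x$, so it lies in $\mathbb S$. By (D2), inequality (5) follows. □

### C. Proof of Lemma 3

Let $R=\sin(\min\{\theta,\pi/2\})=\rho-2b$. Since $\kappa\ge400$, we have $\rho\le10R/7$, $b<\theta$ and
$$b+\delta\le3.05\rho/\sqrt\kappa<\tfrac14 .$$

Put $z=(\cos(\theta-b))_+\,u\in\mathcal C_u$. If $\theta-b\le\pi/2$, every $x\in\mathcal C_u$ satisfies $\|x-z\|^2\le1-\cos^2(\theta-b)\le R^2$. Otherwise $z=0$ and $R=1$. So Theorem 3 applies.

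The resulting target set is convex. It contains every unit vector at angle at most $\theta$ from $u$, because a chord is shorter than its arc. It therefore contains their convex hull $\{x\in\mathbb B:\langle u,x\rangle\ge\cos\theta\}$, which has volume $v$.

Now suppose $\theta^+\le\pi/2$, so that $R=\sin\theta$. Using $\arcsin t\le t+t^3/5$ on $[0,\frac12]$, we get
$$\arcsin(b+\delta)-b\le\delta+\frac{(b+\delta)^3}5\le\frac R\kappa\Big(1+\frac9{\sqrt\kappa}\Big)+\frac{17R}{\kappa^{3/2}}=\theta^+-\theta .$$
Thus the open ball of radius $b+\delta$ around any unit vector at angle at most $\theta-b$ from $u$ lies in $\mathcal K_u$. The cone $\mathcal K_u$ is convex, and $\mathcal C_u$ is the convex hull of these vectors. Hence $\mathcal K_u$ contains $\{x:\operatorname{dist}(x,\mathcal C_u)<b+\delta\}$. Theorem 3(c) completes the proof. □

### D. Proof of the cap estimates

For $\theta\le\pi/2$, the substitution $\sin t=w\sin\theta$ gives
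$$\int_0^\theta\sin^{m-1}t\,dt=\sin^m\theta\int_0^1\frac{w^{m-1}\,dw}{\sqrt{1-w^2\sin^2\theta}}\le\sin^m\theta\int_0^{\pi/2}\sin^{m-1}t\,dt .$$
Together with $\cos t\le e^{-t^2/2}$ on $[-\pi/2,\pi/2]$, this proves (13). For (14), divide
$$\int_\varphi^{\pi/2}\cos^nt\,dt\ge n^{-1/2}\cos^n(\varphi+n^{-1/2})$$
by $\int_{-\pi/2}^{\pi/2}\cos^nt\,dt\le\sqrt{2\pi/n}$. □
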